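# A Short Proof and a Correction of the Warm-Start Theorem for Convex Quadratic Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient set of a convex quadratic multiobjective problem can be approximated by solving a sequence of nearby quadratic programs. The main theorem of Fliege and Heseler gives a condition under which one corrector step carries an interior-point iterate of one program into a wide neighborhood of the central path of the next. We replace their matrix analysis by one inner product and the Cauchy–Schwarz inequality. This proves their theorem, with a smaller constant, whenever the iterate obeys the norm bound used in their proof, and in particular for their recommended choice of the parameter $\xi$. Without some restriction the theorem is false, as we show by an example in four variables. It holds in full generality once one occurrence of the condition number is squared, and no smaller exponent suffices.

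## 1 Introduction

A problem with several conflicting objectives typically has a continuum of efficient points. For convex quadratic objectives and linear constraints, these points can be approximated by minimizing many weighted sums of the objectives. Neighboring weights give neighboring quadratic programs, so it is natural to start each interior-point run from a corrected iterate of the previous one. The question is how large a change of the objective such a correction can absorb.

For linear programs, this question was studied by Yıldırım and Todd [10] and by Yıldırım and Wright [11]. Gondzio and Grothey [6] measure the perturbation by residuals scaled at the current iterate. Fliege and Heseler [5] adapted the analysis of [11] to convex quadratic programs, and further multiobjective methods appear in [3, 4]. The main result of [5] is its Theorem 4.7. The proof there solves the corrector equations explicitly and estimates the resulting matrices. It relies on a theorem of Forsgren and Sporre [12] on weighted least squares, and on a bound for the iterate modeled on Nunez and Freund [7].

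That bound is incorrect in general, and Theorem 4.7 as printed is false. We prove the following instead.

- The printed theorem holds whenever the bound in question holds. This includes the value of $\xi$ recommended in [5]. The factor $n^{1/2}$ and the least-squares constant can then be deleted (Theorem 3.2 and Corollary 3.3).
- With no additional hypothesis, the theorem holds after $C(d)+q/\rho(d)$ is replaced by $C(d)^2+q/\rho(d)$. The same two factors can again be deleted (Theorem 3.5).
- The exponent 2 cannot be lowered (Theorem 4.1).

The proofs of these results use only elementary linear algebra, and the devices in them have precedents. Testing a Newton system against its own solution is standard for monotone problems [9]; see [1, Proposition 4.4] for a related estimate motivated by warm starts. Reading off feasibility from the relative size of the step is taken from [10, 11]. Perturbing the data so that a large feasible point becomes an infeasibility certificate is the method of [7, 8]. Our contribution is to show that the first device makes the matrix analysis of [5] unnecessary, and to find the correct bound for the iterate together with a matching example.

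Section 2 fixes the notation. Section 3 contains the proofs and the resulting complexity estimate, and Section 4 gives the counterexample. All references to [5] are to the version of February 12, 2004.

## 2 Convex Quadratic Programs

### 2.1 The Problem

Weighting objectives $\frac12x^TQ_ix+c_i^Tx$, $i=1,\dots,p$, with symmetric positive semidefinite $Q_i$ leads to programs of the form

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0 .$$

Here $A\in\mathbb R^{m\times n}$ has full row rank and $Q$ is symmetric positive semidefinite. We write $d=(A,b,Q,c)$. A point $w=(x,\lambda,s)$ is *strictly feasible* for $d$ if

$$Ax=b,\qquad s=c+Qx-A^T\lambda,\qquad x>0,\quad s>0. \tag{1}$$

Its duality measure is $\mu=x^Ts/n$. The wide neighborhood $\mathcal N(\gamma,d)$ consists of the strictly feasible points with $x_is_i\ge\gamma\mu$ for all $i$. We put $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. All matrix norms are operator norms.

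### 2.2 The Condition Number

Let $\|d\|_2=\max\{\|A\|_2,\|b\|_2,\|Q\|_2,\|c\|_2\}$. In the space of all quadruples of the given dimensions, let $\mathcal L$ be the set of those for which (1) has a solution. Following [5, 8], for $d\in\mathcal L$ let $\rho(d)$ be the distance from $d$ to the boundary of $\mathcal L$, and let

$$C(d)=\|d\|_2/\rho(d).$$

We assume $\rho(d)>0$, so that $C(d)$ is finite.

If $d'\notin\mathcal L$, the segment from $d$ to $d'$ meets the boundary of $\mathcal L$. Hence

$$\rho(d)\le\|d-d'\|_2\qquad\text{for all } d'\notin\mathcal L. \tag{2}$$

Taking $d'=0$ gives $C(d)\ge1$. All our proofs, including that of the counterexample, remain valid if the data space is restricted to symmetric, or to symmetric positive semidefinite, matrices $Q$, with the boundary taken relative to that space.

## 3 The Warm-Start Analysis

### 3.1 The Step and the Original Statement

Let $\Delta d=(0,0,\Delta Q,\Delta c)$ be a perturbation for which $\tilde Q=Q+\Delta Q$ is symmetric positive semidefinite. In [5], $\tilde Q$ is assumed to be a nonnegative combination of $Q_1,\dots,Q_p$, which is a special case. Put

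$$\|\Delta d\|_\infty=\max\{\|\Delta Q\|_\infty,\|\Delta c\|_\infty\},\qquad g=\Delta c+\Delta Q\,x .$$

The corrector step at a strictly feasible point $w$ is the solution of

$$-\tilde Q\Delta x+A^T\Delta\lambda+\Delta s=g,\qquad A\Delta x=0,\qquad S\Delta x+X\Delta s=0. \tag{3}$$

The warm-start point is $\tilde w=(\tilde x,\tilde\lambda,\tilde s)=w+(\Delta x,\Delta\lambda,\Delta s)$, and $\tilde\mu$ denotes its duality measure. By the first two equations of (3), $\tilde w$ satisfies the equations in (1) for $d+\Delta d$. Only positivity and centrality are in question.

Fix $0<\gamma<\gamma_0<1$ and put $\theta=\gamma/\gamma_0$. The hypotheses of [5, Theorem 4.7] are

$$w\in\mathcal N(\gamma_0,d),\qquad \xi>1,\qquad \|x\|_2\le\xi C(d),\qquad |c^Tx+x^TQx|\le q. \tag{H}$$

That theorem asserts that (H) and

$$\mu\ \ge\ \frac{2\,\psi(A)\,n^{1/2}}{\gamma_0(1-\theta)}\,\|\Delta d\|_\infty\,\xi C(d)\left(C(d)+\frac q{\rho(d)}\right) \tag{4}$$

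imply $\tilde w\in\mathcal N(\gamma,d+\Delta d)$.

Here $\psi(A)=1+\|A^T\|_\infty\chi(A)$. The number $\chi(A)$ is the supremum of $\|(AM^{-1}A^T)^{-1}AM^{-1}\|_\infty$ over the positive definite matrices $M$ that are the sum of a nonnegative diagonal matrix and a nonnegative combination of the $Q_i$. In this section we need only $\psi(A)\ge1$.

### 3.2 Feasibility and Centrality of the Step

**Lemma 3.1** *Let $w\in\mathcal N(\gamma_0,d)$. Then (3) has a unique solution. If*

$$\|Xg\|_2\le\gamma_0\mu\sqrt{1-\theta},$$

*then $\tilde w\in\mathcal N(\gamma,d+\Delta d)$ and $\tilde\mu\le\mu$.*

**Proof:** For a solution of (3), write $\Delta x=Xu$. The third equation gives $\Delta s=-Su$. Multiply the first equation by $-\Delta x^T$ and use $A\Delta x=0$ to obtain

$$\Delta x^T\tilde Q\Delta x+\sum_{i=1}^n x_is_iu_i^2=-(Xg)^Tu .$$

The left side is at least $\gamma_0\mu\|u\|_2^2$, and the right side is at most $\|Xg\|_2\|u\|_2$. Therefore

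$$\|u\|_2\le\frac{\|Xg\|_2}{\gamma_0\mu}. \tag{5}$$

For a zero right-hand side this forces $u=0$, and then $\Delta\lambda=0$ because $A$ has full row rank. So the square system (3) is nonsingular.

Under the hypothesis on $Xg$, inequality (5) gives $u_i^2\le1-\theta<1$. Thus $\tilde x_i=x_i(1+u_i)$ and $\tilde s_i=s_i(1-u_i)$ are positive, and

$$\theta x_is_i\ \le\ \tilde x_i\tilde s_i=x_is_i(1-u_i^2)\ \le\ x_is_i .$$

The right inequality gives $\tilde\mu\le\mu$. The left one then gives $\tilde x_i\tilde s_i\ge\theta\gamma_0\mu\ge\gamma\tilde\mu$. $\square$

**Theorem 3.2** *Assume (H), and let $R\ge\|x\|_2$. If*

$$\mu\ \ge\ \frac{2}{\gamma_0\sqrt{1-\theta}}\,\|\Delta d\|_\infty\,\xi C(d)\,R, \tag{6}$$

*then $\tilde w\in\mathcal N(\gamma,d+\Delta d)$ and $\tilde\mu\le\mu$.*

**Proof:** Both $1$ and $\|x\|_2$ are at most $\xi C(d)$. Hence

$$\|Xg\|_2\le\|x\|_2\|g\|_\infty\le R\,\|\Delta d\|_\infty(1+\|x\|_2)\le2R\,\|\Delta d\|_\infty\,\xi C(d).$$

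By (6), Lemma 3.1 applies. $\square$

The proof in [5] rests on the inequality

$$\|x\|_2\le C(d)+\frac q{\rho(d)}, \tag{7}$$

asserted in Lemma 4.4 of that paper. Wherever (7) is true, we already have the original theorem.

**Corollary 3.3** *Assume (H) and (4). Then $\tilde w\in\mathcal N(\gamma,d+\Delta d)$ and $\tilde\mu\le\mu$ in each of the following cases:*

1. *inequality (7) holds;*
2. *$\xi=1+q/\|d\|_2$, the value recommended in [5];*
3. *$\Delta Q=0$.*

**Proof:** In the first case take $R=C(d)+q/\rho(d)$. Since $\psi(A)n^{1/2}\ge1$ and $1-\theta\le\sqrt{1-\theta}$, condition (4) implies (6).

In the second case, the hypothesis $\|x\|_2\le\xi C(d)$ is exactly (7).

In the third case, (4) and $C(d)\ge1$ give $\|Xg\|_2\le\xi C(d)\|\Delta d\|_\infty\le\gamma_0(1-\theta)\mu$, so Lemma 3.1 applies. $\square$

### 3.3 The Size of the Iterate

Theorem 3.2 can always be used with $R=\xi C(d)$. To obtain a condition of the form (4), we need a valid substitute for (7).

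**Lemma 3.4** *Let $Ax=b$, $x\ge0$ and $|c^Tx+x^TQx|\le q$. Then*

$$\|x\|_2\le C(d)^2+\frac q{\rho(d)}. \tag{8}$$

*If also $x^TQx\le q$, which is automatic when $Q=0$ or $c^Tx\ge0$, then (7) holds.*

**Proof:** (The changes to $A$ and $c$ follow [7]. The change to $Q$ is an elementary norm-preserving symmetric extension, cf. [2].) We may assume $t=\|x\|_2>0$. Put $y=x/t$, $P=I-yy^T$ and $a=y^TQy\ge0$. Define $d'=(A',b,Q',c')$ by

$$A'=AP,\qquad Q'=PQP+aP,\qquad c'=c-\max\{c^Ty,0\}\,y .$$

The matrix $Q'$ is symmetric positive semidefinite, and $A'y=0$, $Q'y=0$, $c'^Ty\le0$. Every vector $s'=c'+Q'x'-A'^T\lambda'$ therefore satisfies $y^Ts'\le0$. Since $y\ge0$ and $y\ne0$, no such vector is positive. Thus $d'\notin\mathcal L$.

With $h=PQy$ we have $Qy=ay+h$ and

$$Q-Q'=a(yy^T-P)+hy^T+yh^T .$$

If $h=0$, this is $a$ times a reflection. Otherwise it acts as

$$\begin{pmatrix}a&\|h\|_2\\ \|h\|_2&-a\end{pmatrix}$$

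on the plane with orthonormal basis $y,\ h/\|h\|_2$, and as $-aI$ on the orthogonal complement. In both cases $\|Q-Q'\|_2=(a^2+\|h\|_2^2)^{1/2}=\|Qx\|_2/t$.

Also $\|A-A'\|_2=\|b\|_2/t$, and $\|c-c'\|_2\le q/t$ because $c^Tx\le q$. By (2),

$$\rho(d)\,t\le\max\{\|d\|_2,\ q,\ \|Qx\|_2\}.$$

If one of the first two terms attains the maximum, then (7) and (8) follow. Otherwise,

$$\rho(d)^2t^2\le\|Qx\|_2^2\le\|d\|_2\,x^TQx .$$

If $x^TQx\le q$, this gives $\rho(d)t\le(\|d\|_2\,q)^{1/2}\le\|d\|_2+q$, which is (7).

In general $x^TQx\le q+\|d\|_2t$, so $t^2\le C(d)^2\,(t+q/\|d\|_2)$. Either $t\le C(d)^2$, or division by $t$ gives $t\le C(d)^2+q/\|d\|_2$. Since $\rho(d)\le\|d\|_2$, this proves (8). $\square$

We can now state the corrected theorem. It needs no hypothesis on the iterate beyond those of [5].

**Theorem 3.5** *Assume (H). If*

$$\mu\ \ge\ \frac{2}{\gamma_0\sqrt{1-\theta}}\,\|\Delta d\|_\infty\,\xi C(d)\left(C(d)^2+\frac q{\rho(d)}\right), \tag{9}$$

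*then $\tilde w\in\mathcal N(\gamma,d+\Delta d)$ and $\tilde\mu\le\mu$. If $x^TQx\le q$, then $C(d)^2$ may be replaced by $C(d)$ in (9), and in particular the original condition (4) suffices.*

**Proof:** Apply Theorem 3.2 with the bound $R$ from Lemma 3.4. $\square$

### 3.4 Complexity Estimates

For $q>0$, Lemma 3.4 shows that $\xi=C(d)+q/\|d\|_2$ always meets the two requirements on $\xi$ in (H). With this value, (9) becomes

$$\mu\ \ge\ \frac{2\|\Delta d\|_\infty}{\gamma_0\sqrt{1-\theta}}\left(C(d)^2+\frac q{\rho(d)}\right)^2 .$$

The iteration count now follows as in [5, Section 4.3]. Consider any path-following method that can start anywhere in $\mathcal N(\gamma,d+\Delta d)$ and multiplies the duality measure by at most $1-\kappa/n$ per iteration, for some $\kappa>0$. This is the property of the long-step method used in [5]; see also [9].

Suppose that (H) and (9) hold and that $\|\Delta d\|_2\le\|d\|_2/2$. Then $\tilde\mu\le\mu$ and $\|d+\Delta d\|_2\ge\|d\|_2/2$. Started at $\tilde w$, the method therefore reaches a duality measure of at most $\varepsilon\|d+\Delta d\|_2$ within

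$$\max\left\{0,\ \left\lceil\frac n\kappa\log\frac{2\mu}{\varepsilon\|d\|_2}\right\rceil\right\}$$

iterations.

## 4 A Counterexample

It remains to show that the square in (9) is necessary.

**Theorem 4.1** *Let $K>0$ and $1\le\beta<2$. There are $d$, $\Delta d$, $w$, $\xi$ and $q$, with $n=4$, $\gamma_0=1/2$ and $\psi(A)=2$, such that (H) holds and*

$$\mu\ge K\,\|\Delta d\|_\infty\,\xi C(d)\left(C(d)^\beta+\frac q{\rho(d)}\right), \tag{10}$$

*but $\tilde s$ has a negative component. The perturbation is a change of nonnegative weights in a convex bicriteria problem. In particular, [5, Theorem 4.7] is false as stated.*

**Proof:** *The instance.* Let $k\ge20$ and $v=(1/k,\,1/k,\,1,\,0)^T$. Define

$$A=(0,0,0,1),\qquad b=1,\qquad Q=vv^T,\qquad c=(-3,\,-3,\,-1/k,\,0)^T,$$

$$x=(2k^2,\,k^2,\,1/k,\,1)^T,\qquad\lambda=-2,\qquad s=(k^{-2},\,k^{-2},\,3k,\,2)^T .$$

Since $v^Tx=3k+1/k$, the point $w$ satisfies (1). The products $x_is_i$ are $2,1,3,2$, so $\mu=2$ and $w\in\mathcal N(1/2,d)$. Moreover,

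$$c^Tx+x^TQx=6=:q,\qquad\|x\|_2\le3k^2,\qquad\|d\|_2\le5 .$$

*The condition number.* Let $r=1/(10k)$, and let $d'=(A',b',Q',c')$ be any quadruple with $\|d'-d\|_2\le r$. Put

$$x'=(1,1,4k,\tau)^T,\qquad\tau=\frac{b'-A'_1-A'_2-4kA'_3}{A'_4},\qquad\lambda'=-1 .$$

Then $A'x'=b'$. The numerator of $\tau$ differs from $1$ by at most $(4k+3)r<1/2$, and the denominator differs from $1$ by at most $r$. Hence $0<\tau<2$ and $\|x'\|_2\le4k+4$.

All components of

$$c+Qx'+A^T=(1+2k^{-2},\ 1+2k^{-2},\ 4k+1/k,\ 1)^T$$

are at least $1$. The vector $s'=c'+Q'x'+A'^T$ differs from this one in norm by at most $r(2+\|x'\|_2)<1$. Thus $s'>0$ and $d'\in\mathcal L$. Consequently $\rho(d)\ge r$, and

$$C(d)\le50k,\qquad q/\rho(d)\le60k. \tag{11}$$

The choice $\xi=3k^2/C(d)\ge3k/50>1$ now satisfies (H).

*The perturbation.* Let $e_i$ denote the $i$th unit vector, and set

$$\eta=\frac{3+3k^{-2}+k^{-4}}4,\qquad\delta=\frac{2\eta+3}{4(1-\eta)k^4},\qquad\Delta Q=\delta e_1e_1^T,\qquad\Delta c=0 .$$

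As $3/4<\eta<4/5$, we have $0<\|\Delta d\|_\infty=\delta\le6k^{-4}$.

For the objectives with $Q_1=Q$, $Q_2=Q+e_1e_1^T$ and $c_1=c_2=c$, this perturbation changes the weights from $(1,0)$ to $(1-\delta,\delta)$. Every matrix $M$ in the definition of $\chi(A)$ has $e_4=A^T$ as an eigenvector. Hence $(AM^{-1}A^T)^{-1}AM^{-1}=A$, and $\psi(A)=2$.

By (11), the right side of (10) is at most $18Kk^{-2}\big((50k)^\beta+60k\big)$. This tends to zero as $k\to\infty$, so (10) holds for large $k$.

*The step.* We claim that the solution of (3) is

$$\Delta x=\Big(-2\eta k^2,\ \frac{3k^2}2,\ \frac1{2k^3},\ 0\Big)^T,\qquad\Delta\lambda=0,\qquad\Delta s=\Big(\frac\eta{k^2},\ -\frac3{2k^2},\ -\frac3{2k},\ 0\Big)^T .$$

The second and third equations of (3) are immediate. The definition of $\eta$ gives $v^T\Delta x=-3/(2k)$, and therefore

$$\Delta s-Q\Delta x=\frac{2\eta+3}{2k^2}\,e_1=2\delta(1-\eta)k^2e_1=\Delta Q\,(x+\Delta x).$$

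This is the first equation. It follows that $\tilde s_2=-1/(2k^2)<0$.

Finally, for $\gamma=1/4$, condition (4) is (10) with $K=32$ and $\beta=1$. Its right side is at most $63360/k$, so $k=10^5$ is an explicit counterexample. $\square$

The example also locates the error in [5]. For $k>55$ we have $\|x\|_2>2k^2>110k$, so (7) fails by (11). Lemma 4.3 of [5] shows that two systems cannot be solved by the *same* vector $x$. The proof of Lemma 4.4 then uses it to exclude every strictly feasible dual point, whatever its $x$-component, while leaving $Q$ unchanged. Our Lemma 3.4 closes this gap by also arranging $Q'y=0$, and the size of that additional perturbation accounts for the square.
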